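\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Var}{Var}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\bS{\mathbf S}
\def\bG{\mathbf G}
\def\bX{\mathbf X}
\def\bY{\mathbf Y}
\def\bU{\mathbf U}
\def\bT{\mathbf T}
\def\Se{\hat{\mathbf S}_{\rm enc}}
\def\Sd{\hat{\mathbf S}_{\rm dec}}
\def\St{\widetilde{\mathbf S}}
\def\Ca{C_{\rm a}}
\def\Ci{C_{\rm i}}
\allowdisplaybreaks

\begin{document}
\title{State-Dependent Fading Gaussian Channel with Common Reconstruction: Capacity Regions, and Dispersion When the Fading Is Known in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with non-causal knowledge of an i.i.d.\ Gaussian state sends a message over an i.i.d.\ fading Gaussian channel, and both terminals must agree on a reconstruction of the state. The rate--distortion tradeoff turns out to depend on when the transmitter learns the fading. We determine it in two cases, for every nonzero fading law with a finite logarithmic moment. When the fading sequence is known in advance, we give the capacity region explicitly. If, in this case, the capacity is positive and the third logarithmic moment is finite, we also find the logarithm of the largest code size to within $O(\log n)$, under a per-codeword power constraint and any fixed probability of error, disagreement or excess distortion. This gives the exact dispersion and a strong converse. When only the current gain is known, we give a single-letter capacity region and evaluate it for distortions $D\le 4Q/(Q+4)$, where $Q$ is the state variance and the noise variance is one. In each case there are fading laws for which the capacity region is strictly larger than the region recently stated by Ramachandran.
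\end{abstract}

\section{Introduction}
A transmitter that knows the state of a channel beforehand can code against it. Gel'fand and Pinsker~\cite{gp} found the capacity for finite alphabets, and Costa~\cite{costa} showed that an additive Gaussian state then causes no loss of rate.

The receiver may also want to learn the state. The Gaussian tradeoff between rate and estimation error was found in~\cite{sutivong}. Steinberg~\cite{steinberg} added the common reconstruction (CR) requirement that the transmitter be able to reproduce the receiver's estimate, and a Gaussian broadcast version was treated in~\cite{isita}.

Ramachandran~\cite{source} recently introduced fading into the CR problem. His Theorem~1 states a capacity region in which the power adapts to the gain, while the distortion and two correlation coefficients stay fixed. The model there has two readings. In its formal definition, the encoder sees only the current gain. Its achievability proof treats each value of the gain as a separate channel, which calls for knowing beforehand at which times each value will occur. We find the capacity region under both readings. The two regions differ in general, and each can be strictly larger than the stated one.

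Second-order asymptotics are known for several neighbouring problems. Scarlett~\cite{scarlett} found the dispersion of Costa's channel. His converse reveals the state to the receiver, and so cannot detect the cost of a distortion constraint. Li and Li~\cite{lili} give second-order achievability bounds for Gel'fand--Pinsker coding with a cost. Cao~\cite{cao} finds second-order rates for Gaussian \emph{source} coding with CR. Finite channels with a state known at both ends are treated in~\cite{tt}, and second-order bounds for water-filling without interference appear in~\cite{dss}. To our knowledge, the dispersion of the Gaussian channel with CR was unknown even without fading.

Our main result, Theorem~\ref{thm:a}, gives the capacity region and the exact dispersion when the fading is known in advance. Theorem~\ref{thm:i} gives the capacity region when only the current gain is known. Without a reconstruction requirement, channels with such a mixture of causal and non-causal information were studied in~\cite{kke}. Proposition~\ref{prop} compares both regions with that of~\cite{source}.

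\emph{Notations:} Boldface letters are sequences of length $n$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural. We write $\varphi_v$ for the $\mathcal N(0,v)$ density and $\Phi$ for the standard normal distribution function. Implied constants may depend on the channel, on $P$ and $D$, and on the error probability, but not on $n$ or the code.

\section{Channel Model and Key Results}
The channel is
\[
Y_i=G_iX_i+S_i+Z_i,\qquad i=1,\dots,n,
\]
where $\bG,\bS,\mathbf Z$ are independent real i.i.d.\ sequences, $S_i\sim\mathcal N(0,Q)$ and, after scaling, $Z_i\sim\mathcal N(0,1)$. Throughout we assume
\[
\Pb(G\ne0)>0,\qquad \E\log(1+G^2)<\infty,\qquad P>0,\qquad 0<D\le Q.
\]
The message $M$ is uniform on $\{1,\dots,L\}$ and independent of these sequences. The encoder produces $\bX$ and a reconstruction $\Se\in\mathbb R^n$. The decoder maps $(\bY,\bG)$ to $(\hat M,\Sd)$. An \emph{advance} encoder computes $(\bX,\Se)$ from $(M,\bS,\bG)$. An \emph{instantaneous} encoder, as in~\cite[Definition~1]{source}, computes $(X_i,\hat S_{{\rm enc},i})$ from $(M,\bS,G_i)$ for each $i$. Let $\mathcal A$ be the event $\{\hat M=M,\ \Sd=\Se\}$.

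\begin{defn}
A pair $(R,D)$ with $R\ge0$ is achievable if there are codes with $n\to\infty$, $\log L\ge nR$, $\E\|\bX\|^2\le nP$, $\E\|\bS-\Sd\|^2\le n(D+o(1))$ and $\Pb(\mathcal A)\to1$. The capacity region is the closure of the set of achievable pairs.
\end{defn}

\begin{defn}
$L^*(n,\epsilon)$ is the largest $L$ for which some code with an advance encoder has $\|\bX\|^2\le nP$ always, and
$\Pb(\mathcal A\cap\{\|\bS-\Sd\|^2\le nD\})\ge1-\epsilon$.
\end{defn}

We use the Gaussian test laws of~\cite{source}. Let $U_0,T_0,Z$ be independent standard normal variables. For a gain $g$, a distortion $d\in(0,Q]$ and $\xi\in\mathbb R^2$, put
\begin{equation}\label{eq:test}
S=\sqrt{Q-d}\,U_0+\sqrt d\,T_0,\qquad X=\xi_1U_0+\xi_2T_0 .
\end{equation}
Then $Y=h_1U_0+h_2T_0+Z$, where $h_1=\sqrt{Q-d}+g\xi_1$ and $h_2=\sqrt d+g\xi_2$. With $v_0=1+h_2^2$ and $v=v_0+h_1^2$, we have $I(U_0;Y)-I(U_0;S)=\frac12\log\frac{dv}{Qv_0}$. For $\lambda>0$ and $\mu\ge0$ define
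\begin{align}
r_g(p,d)&=\max_{\|\xi\|^2\le p}\ \frac12\log\frac{dv}{Qv_0},\notag\\
\psi(g)&=\max_{d,\xi}\ \frac12\Big[\log\frac{dv}{Qv_0}-\lambda\|\xi\|^2-\mu d\Big],\label{eq:psi}\\
J(\lambda,\mu)&=\E\psi(G)+\tfrac12(\lambda P+\mu D).\notag
\end{align}
The maximizer in \eqref{eq:psi} is unique by Lemma~\ref{lem:key}. At this maximizer we define the following functions of $g$:
\[
p=\|\xi\|^2,\qquad \beta=\frac1{v_0}-\frac1v\in[0,1),\qquad \kappa=\lambda p+\mu d-\beta .
\]

\begin{theorem}\label{thm:a}
(a) For advance encoders the capacity region is $\{(R,D):0\le R\le \Ca(P,D)\}$, where
\begin{equation}\label{eq:Ca}
\Ca(P,D)=\max_{\E p(G)\le P,\ \E d(G)\le D}\E\, r_G\big(p(G),d(G)\big)=\min_{\lambda>0,\ \mu\ge0}J(\lambda,\mu).
\end{equation}
(b) Suppose that $\Ca(P,D)>0$ and $\E\log^3(1+G^2)<\infty$. Then, for every $\epsilon\in(0,1)$,
\[
\log L^*(n,\epsilon)=n\Ca(P,D)+\sqrt{nV}\,\Phi^{-1}(\epsilon)+O(\log n),
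\]
where, at any minimizer $(\lambda,\mu)$ of $J$,
\[
V=\Var\psi(G)+\tfrac12\E\big[\kappa(G)^2\big]+\E\big[\beta(G)-\tfrac12\beta(G)^2\big].
\]
\end{theorem}
\begin{proof}
See Sections~\ref{sec:ach} and~\ref{sec:conv}.
\end{proof}

The three terms of $V$ come from the fading, the state and the noise, respectively.

For instantaneous encoders, let
\begin{equation}\label{eq:Ci}
\Ci(P,D)=\sup\big[I(U;Y|G)-I(U;S)\big],\qquad Y=GX+S+Z .
\end{equation}
The supremum is over real $X$ and standard Borel $U$ such that $(U,S)$ is independent of $G$, $Z$ is independent of $(U,S,G,X)$, $I(U;S)<\infty$, $\E X^2\le P$ and $\E(S-\E[S|U])^2\le D$. Also let
\[
C_0(P,d)=\sup_{\E p(G)\le P}\E\, r_G\big(p(G),d\big).
\]

\begin{theorem}\label{thm:i}
For instantaneous encoders the capacity region is $\{(R,D):0\le R\le\Ci(P,D)\}$. Moreover,
\[
\Ci(P,D)=C_0(P,D)\qquad\text{whenever}\qquad D\le D_0:=\frac{4Q}{Q+4}.
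\]
\end{theorem}
\begin{proof}
See Sections~\ref{sec:ach2} and~\ref{sec:conv2}.
\end{proof}

The threshold $D_0$ depends on neither the power nor the fading law. For $Q=1$ it is $0.8$, which covers the range plotted in~\cite[Fig.~2]{source}.

With $\xi_j=\rho_j\sqrt{p}$, the rate function of~\cite{source} is $\frac12\log\frac{d(v+b)}{Q(v_0+b)}$, where $b=g^2p(1-\rho_1^2-\rho_2^2)\ge0$. This is at most $r_g(p,d)$. Hence, even if $\rho_1$ and $\rho_2$ may vary with the gain, the region of~\cite[Theorem~1]{source} lies in
\[
\mathcal R_0=\overline{\rm conv}\,\{(R,D): R\le C_0(P,d)\text{ for some }0<d\le D\le Q\}.
\]

\begin{prop}\label{prop}
Both capacity regions contain $\mathcal R_0\cap\{R\ge0\}$, and both inclusions can be strict.

(a) For Rayleigh fading, $(\Ca(P,D),D)\notin\mathcal R_0$ for all $P$ and $D$. In particular, $\Ci(P,D)<\Ca(P,D)$ for $D\le D_0$.

(b) Let $Q=12$, $\Pb(G=1)=q=1-\Pb(G=0)$ and $P=3q$. For all sufficiently small $q>0$, $(\Ci(P,Q),Q)\notin\mathcal R_0$.
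\end{prop}

The proof is at the end of Section~\ref{sec:conv2}. Two steps in the converse of~\cite{source} account for the discrepancy. Its covariance matrix is conditioned on the gain, so its parameters need not be constant. Also, its formula for the error variance of $S$ given $(\hat S,Y)$ omits a factor $1+b$.

\section{Achievability proof of Theorem~\ref{thm:a}}\label{sec:ach}
\subsection{The optimal test law}
The converse in~\cite{source} bounds the rate by $h(Y)+h(S|\hat S,Y)-h(S)-h(Z)$. Both halves of our proof use a pointwise version $\jmath$ of this quantity. It satisfies a quadratic inequality that is an equality under the optimal test law.

\begin{lemma}\label{lem:key}
Fix $\lambda>0$, $\mu\ge0$ and $g$. The maximizer in \eqref{eq:psi} exists, is unique, and is continuous in $(g,\lambda,\mu)$. For this maximizer put $U=\sqrt{Q-d}\,U_0$, $T=S-U$, $w=d/v_0$ and $\alpha=1-\beta$. There are numbers $A,B$, with $v_0=1+B^2d$, for which the following holds. For real $x,u,s,z$ define
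\begin{gather*}
y=gx+s+z,\qquad e=s-u-Bw(y-Au),\\
\jmath=\log\frac{\varphi_Q(s)\varphi_1(z)}{\varphi_v(y)\varphi_w(e)},\qquad K=\frac yv-Be=k+\alpha z .
\end{gather*}
Here $k$ is a linear function of $(x,u,s)$ alone, since $1/v+B^2w=\alpha$. Then
\begin{equation}\label{eq:key}
\jmath\le\psi+\frac\lambda2x^2+\frac\mu2(s-u)^2-\frac\kappa2\Big(\frac{s^2}Q-1\Big)+kz-\frac\beta2(z^2-1).
\end{equation}
Under the optimal test law, $X$ is a linear function of $(U,S)$, equality holds in \eqref{eq:key}, and
\begin{equation}\label{eq:facts}
\jmath=\log\frac{dP_{U|Y}}{dP_{U|S}}(U),\qquad \E k^2=\alpha\beta,\qquad \lambda p\le\beta,\qquad g\,\E[XS]\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The objective tends to $-\infty$ as $d\to0$ or $\|\xi\|\to\infty$, locally uniformly in the parameters. So a maximizer exists, and we fix one. Write $m=gx+s$, $t=s-u$ and $\ell=m-Au-Bt$. Let $F$ be the value of $y^2/v+e^2/w$ at $z=0$. Whenever $v_0=1+B^2d$, we have $1/w=1/d+B^2$ and $B^2w=1-1/v_0$, so
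\[
F=\frac{m^2}v+\frac{t^2}d-\frac{(m-Au)^2}{v_0}+\ell^2 .
\]
We will choose $A,B$ so that, with $\theta=A/v$,
\begin{equation}\label{eq:F}
F\le\lambda x^2+\mu t^2+\theta s^2\qquad\text{for all }x,u,s,
\end{equation}
with equality under the test law.

\emph{Case 1: $d<Q$ and $g\ne0$.} Put $A=h_1/\sqrt{Q-d}$, $B=h_2/\sqrt d$ and $\nu=\lambda/g^2$. Then
\[
gX=(A-1)U+(B-1)T,\qquad v=1+A^2(Q-d)+B^2d,
\]
and $\lambda p=\nu[(A-1)^2(Q-d)+(B-1)^2d]$. Setting the derivatives in $A$, $B$ and $d$ to zero, and using the first two equations to simplify the third, gives
\begin{equation}\label{eq:stat}
\theta=\frac Av=\nu(A-1),\qquad \beta B=\nu(1-B),\qquad \frac1d=\mu+\nu(A-B)=\mu+\theta+\beta B .
\end{equation}
Reversing the sign of a negative $h_1$ would save power without changing $v$, so $A\ge0$. Now \eqref{eq:stat} forces $A>1$, and hence $\beta>0$ and $0<B<1$. It also gives
\[
\frac1v=\nu\Big(1-\frac1A\Big),\qquad \frac1{v_0}=\nu\Big(\frac1B-\frac1A\Big).
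\]
Since $\lambda x^2=\nu(m-u-t)^2$, the quantity $(\lambda x^2+\mu t^2+\theta s^2-F+\ell^2)/\nu$ equals
\[
(m-u-t)^2-(A-B)t^2+(A-1)(u+t)^2-\Big(1-\frac1A\Big)m^2+\Big(\frac1B-\frac1A\Big)(m-Au)^2,
\]
which expands to $\ell^2/B$. The slack in \eqref{eq:F} is therefore $(\nu/B-1)\ell^2$. From $\nu(A-B)=AB/v_0$ and $\mu=1/d-AB/v_0$ we obtain
\begin{equation}\label{eq:slack}
\nu+\beta-1=\frac\nu B-1=\frac{\mu Bd}{A-B}\ge0 .
\end{equation}
This proves \eqref{eq:F}. Equality holds under the test law, where $\ell=0$.

\emph{Case 2: $d<Q$ and $g=0$.} Here $\xi=0$, and we take $A=B=1$. Stationarity in $d$ gives $1/d=\mu+1/v_0=\mu+\theta+\beta B$. Since $\ell\equiv0$, we get $F=\mu t^2+\theta s^2$, as required.

\emph{Case 3: $d=Q$.} If $h_1\ne0$, we could take $h_1>0$ by symmetry, and lowering $d$ by a small $\delta$ would gain order $\sqrt\delta$. Hence $h_1=0$. The logarithm in \eqref{eq:psi} then vanishes, so $\xi=0$ and $v=v_0=1+Q$. Take $B=1$, $\theta=1/Q-\mu$ and $A=\theta v$. Expanding the objective at $d=Q-a^2$, $\xi=(x,0)$ to second order around $a=x=0$ shows that
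\[
(a+gx)^2/v-\theta a^2\le\lambda x^2
\]
for $a\ge0$, and hence for all real $a$ and $x$. In this case $\ell=gx-(A-1)u$, and with $a=u+Q\ell$ direct expansion gives
\begin{align*}
F-\mu t^2-\theta s^2&=g^2x^2+\mu Q\big[2gxu-(A-1)u^2\big]\\
&=(a+gx)^2/v-\theta a^2-\mu Q^2\ell^2\ \le\ \lambda x^2 .
\end{align*}
Equality holds under the test law, where $x=u=0$.

In every case,
\[
2\jmath=\log\frac{vw}Q+F-\frac{s^2}Q+2kz-\beta z^2 .
\]
Under the test law, $e=T-Bw(BT+Z)$ is $\mathcal N(0,w)$ and independent of $(U,Y)$. Bayes' rule then gives the first identity in \eqref{eq:facts}, and $\E\jmath=\frac12\log(vw/Q)$. Taking expectations in the last display, with equality in \eqref{eq:F}, gives
\begin{equation}\label{eq:kappa}
\kappa=1-\theta Q .
\end{equation}
Now \eqref{eq:key} follows from \eqref{eq:F}, because $\frac12\log(vw/Q)=\psi+\frac12(\kappa+\beta)$.

Under the test law we also have $\E K^2=\alpha$ and $\E[KY]=1$. Thus $\E k^2=\alpha\beta$ and $\E[k(gX+S)]=\beta$. In Case 1, $k=\theta U-\beta BT=\nu gX$, so these identities become
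\begin{equation}\label{eq:power}
\E k^2=\nu\lambda p=\alpha\beta,\qquad \nu g\,\E[XS]=\beta-\lambda p .
\end{equation}
As $\alpha\le\nu$ by \eqref{eq:slack}, the last two claims in \eqref{eq:facts} follow. They are trivial in Cases 2 and 3, where $X=0$.

For uniqueness, take any test law, denoted by primes, with rate $r'=\frac12\log(v'w'/Q)$. Under it, $\E\jmath-r'$ is a sum of two relative entropies. One compares the law of $Y'$ with $\varphi_v$. The other compares the conditional law of $S$ given $(U',Y')$ with $\varphi_w(e)$. Also, \eqref{eq:key} gives $\E\jmath\le\psi+\frac12(\lambda p'+\mu d')$. If the primed law is a maximizer, this bound equals $r'$, so both relative entropies vanish. Then $v'=v$ and $w'=w$, and comparing the coefficients of $Z$ in the conditional means gives $B'=B$. These values determine $d$, $h_2$ and $h_1\ge0$, and hence $\xi$. Continuity follows from uniqueness and the local compactness noted at the start.
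\end{proof}

We next prove the second equality in \eqref{eq:Ca}. Since $p\le1/\lambda$,
\[
-\tfrac12\mu Q\le\psi(g)\le\tfrac12\log\big(1+(\sqrt Q+|g|/\sqrt\lambda)^2\big).
\]
The function $\psi$ is a maximum of affine functions of $(\lambda,\mu)$ with a continuous maximizer. Its partial derivatives are therefore $-p/2$ and $-d/2$, the latter one-sided at $\mu=0$. They are bounded in $g$, locally uniformly in $(\lambda,\mu)$, so $J$ can be differentiated under the expectation. The choice $d=D/2$, $\xi=(\pm\lambda^{-1/2},0)$ gives
\[
2J\ge\log\frac D{2Q}+\E\log\Big(1+\frac{G^2}{\lambda(1+Q)}\Big)-1+\lambda P+\frac{\mu D}2 .
\]
Hence $J$ has a minimizer, and every minimizer satisfies
\begin{equation}\label{eq:kkt}
\E p(G)=P,\qquad D':=\E d(G)\le D,\qquad \mu D'=\mu D .
\end{equation}
The maximizers in \eqref{eq:psi} thus form a feasible policy with mean rate $J(\lambda,\mu)$. By the definition of $\psi$, no feasible policy exceeds this value. This proves the equality, and shows that $\Ca$ is concave.

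Fix such a minimizer, and write $\Ca$ for $\Ca(P,D)$. A subscript $i$ will mean evaluation at the $i$th letter. Since $P>0$, Case 1 has positive probability, so
\[
V_1:=\E[\beta-\beta^2/2]>0 .
\]

\subsection{Normal approximation}
Call $\bG$ \emph{regular} if $|\sum_i(\beta_i-\beta_i^2/2)-nV_1|\le\sqrt{n\log n}$. By Hoeffding's inequality this fails with probability $O(1/n)$. Put $\eta_n=4\sqrt{\log n/(nV_1)}$ and
\[
\Delta=\sum_i(k_i^2-\alpha_i\beta_i),\qquad
N_\eta=\sum_i\Big[(1-\eta\alpha_i)k_iZ_i-\tfrac12(\beta_i+\eta\alpha_i^2)(Z_i^2-1)\Big].
\]

\begin{lemma}\label{lem:clt}
Fix a regular gain sequence, real numbers $k_1,\dots,k_n$, and $|\eta|\le\eta_n$. Uniformly in these and in $t$,
\[
\Phi\Big(\frac{t-\delta}{\sqrt{nV_1}}\Big)-O(n^{-1/2})\le\Pb(N_\eta\le t)\le\Phi\Big(\frac{t+\delta}{\sqrt{nV_1}}\Big)+O(n^{-1/2}),
\]
where $\delta=\frac12\eta_n|\Delta|+O(\log n)$.
\end{lemma}
\begin{proof}
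We use Stein's method as in~\cite{np}, which avoids any bound on $\sum_i|k_i|^3$. Write $N_\eta=\sum_i[a_iZ_i+b_i(Z_i^2-1)]$, where $|b_i|\le1$ for large $n$. Its variance is $\sigma^2=\sum_i(a_i^2+2b_i^2)$. For Lipschitz $f$, Gaussian integration by parts gives
\[
\E[N_\eta f(N_\eta)]=\E[\Gamma f'(N_\eta)],\qquad \Gamma=\sum_i(a_i+b_iZ_i)(a_i+2b_iZ_i).
\]
Here $\E\Gamma=\sigma^2$ and $\Var\Gamma=\sum_i(9a_i^2b_i^2+8b_i^4)\le9\sigma^2$. The equation $f'(x)-xf(x)=1\{x\le t\}-\Phi(t)$ has a solution with $|f'|\le1$ \cite[Lemma~2.3]{cgs}. Applying it to $N_\eta/\sigma$ gives
\[
|\Pb(N_\eta\le\sigma t)-\Phi(t)|\le\E|1-\Gamma/\sigma^2|\le3/\sigma .
\]
For large $n$, regularity gives $\sum_i\beta_i^2\ge nV_1^2/4$, so $1/\sigma=O(n^{-1/2})$. It also gives $|\sigma^2-nV_1|\le2|\Delta|+O(\sqrt{n\log n})$, and therefore $|\sigma-\sqrt{nV_1}|\sqrt{\log n}\le\delta$. The claim follows because a standard normal variable exceeds $\sqrt{\log n}$ in absolute value with probability $O(n^{-1/2})$.
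\end{proof}

The fluctuations of the fading and the state are collected in
\[
\Omega=\sum_i\Big[\psi(G_i)-\E\psi(G)-\frac{\kappa_i}2\Big(\frac{S_i^2}Q-1\Big)\Big].
\]
Since $\kappa$ is bounded, $\Omega/n\to0$ in probability. Under the moment assumption of part (b), adding an independent $\mathcal N(0,V_1)$ variable to each summand gives i.i.d.\ terms with variance $V$ and a finite third moment. The Berry--Esseen theorem then yields, uniformly in $t$,
\begin{equation}\label{eq:BE}
\E\,\Phi\Big(\frac{t-\Omega}{\sqrt{nV_1}}\Big)=\Phi\Big(\frac t{\sqrt{nV}}\Big)+O(n^{-1/2}).
\end{equation}

\subsection{Meeting both constraints}
Under the product test law, the power and the distortion fluctuate by order $\sqrt n$. We remove both fluctuations by conditioning on
\[
\mathcal W=\{nP-1\le\|\bX\|^2\le nP,\quad nD'-1\le\|\bT\|^2\le nD'\}.
\]

\begin{lemma}\label{lem:window}
There is a constant $c$ such that, under the product test law, $\Pb(\mathcal W\mid\bS,\bG)\ge n^{-c}$ with probability $1-O(1/n)$.
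\end{lemma}
\begin{proof}
With $W$ standard normal and independent of $(S,G)$, the test law can be written as
\[
T=(d/Q)S+\tau W,\qquad X=a_1S-a_2W,\qquad \tau=\sqrt{d(Q-d)/Q}.
\]
All coefficients are bounded functions of $G$. In Case 1, $ga_2=(A-B)\tau>0$, and $ga_1\ge0$ by \eqref{eq:facts}. In the other cases $a_1=a_2=0$. Thus $a_1a_2\ge0$ always.

Replace each $W_i$ by $W_i^\zeta=(1+\zeta_1)W_i+\zeta_2S_i$, and let $\Psi_n(\zeta)$ be the resulting value of $(\|\bX\|^2,\|\bT\|^2)/n$. This is a quadratic polynomial in $\zeta\in\mathbb R^2$. At $\zeta=0$, its mean has value $(P,D')$ and Jacobian
\[
\mathsf H=2\begin{pmatrix}\E a_2^2&-Q\,\E[a_1a_2]\\ \E\tau^2&\E[\tau d]\end{pmatrix},\qquad\det\mathsf H>0 .
\]
By Bernstein's inequality, with probability $1-O(1/n)$ all coefficients of $\Psi_n$ are within $O(\sqrt{\log n/n})$ of their means. For a suitable constant $c_1$ and large $n$, the map
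\[
\zeta\mapsto\zeta-\mathsf H^{-1}\Big[\Psi_n(\zeta)-\Big(P-\frac1{2n},\,D'-\frac1{2n}\Big)\Big]
\]
is then a contraction of the disc of radius $c_1\sqrt{\log n/n}$ into itself. Rounding its fixed point to a grid of mesh $n^{-2}$ changes $n\Psi_n$ by $O(1/n)$. So, with probability $1-O(1/n)$, one of at most $n^4$ fixed grid points $\zeta$ makes $\mathbf W^\zeta$ satisfy $\mathcal W$.

By Markov's inequality, outside a set of $(\bS,\bG)$ of probability $O(1/n)$, this event has conditional probability at least $1/2$. We may also assume $\|\bS\|^2\le2nQ$. Given such $(\bS,\bG)$, some single grid point $\zeta$ succeeds with probability at least $n^{-4}/2$. Put $b=(1+\zeta_1)^2$. The density of $\mathbf W^\zeta$ with respect to the law of $\mathbf W$ has second moment
\[
\big(1-(b-1)^2\big)^{-n/2}\exp\Big(\frac{\zeta_2^2\|\bS\|^2}{2-b}\Big)=n^{O(1)} .
\]
The Cauchy--Schwarz inequality now gives $n^{-8}/4\le n^{O(1)}\,\Pb(\mathcal W\mid\bS,\bG)$.
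\end{proof}

\subsection{The code}
We use the conditional Poisson matching lemma of Li and Anantharam in the following form.

\begin{lemma}[{\cite[Lemma~2]{la}}]\label{lem:pml}
Fix a joint law of $(\mathsf A,\mathsf U,\mathsf B)$ and any kernel $\widetilde P_{\mathsf U|\mathsf B}$, and suppose that one $\sigma$-finite measure almost surely dominates $P_{\mathsf U|\mathsf A}$ and $\widetilde P_{\mathsf U|\mathsf B}$. Using a shared Poisson process independent of $\mathsf A$, a terminal observing $\mathsf A$ can select $\mathsf U\sim P_{\mathsf U|\mathsf A}$ so that a terminal observing $\mathsf B\sim P_{\mathsf B|\mathsf A,\mathsf U}$ fails to recover $\mathsf U$ with probability at most
$\E\min\{1,(dP_{\mathsf U|\mathsf A}/d\widetilde P_{\mathsf U|\mathsf B})(\mathsf U)\}$.
\end{lemma}

Take $\mathsf A=(M,\bS,\bG)$, $\mathsf U=(M,\bU)$ and $\mathsf B=(\bY,\bG)$. If $(\bS,\bG)$ satisfies the bound of Lemma~\ref{lem:window}, draw $\bU$ from the product test law given $(\bS,\bG)$, conditioned on $\mathcal W$. Otherwise omit the conditioning and count a failure. The input $X_i$ is the test-law function of $(U_i,S_i,G_i)$. The encoder's reconstruction is $\bU$, and the decoder's is its estimate of $\bU$. The decoding kernel is the uniform law on messages times the product of the test-law kernels $P_{U|Y,G}$. In each coordinate of $\bU$, Lebesgue measure plus an atom at zero is a dominating measure.

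By \eqref{eq:facts}, the density ratio in Lemma~\ref{lem:pml} is at most $Ln^c\exp(-\sum_i\jmath_i)$. On $\mathcal W$, equality in \eqref{eq:key} and \eqref{eq:kkt} give
\[
\sum_i\jmath_i=n\Ca+\Omega+N_0+O(1).
\]
Under the product test law, $k_i$ is $\mathcal N(0,\alpha_i\beta_i)$ given $G_i$. By Bernstein's inequality, $|\Delta|=O(\sqrt{n\log n})$ except with probability $n^{-c-1}$. Conditioning on $\mathcal W$ raises this probability to at most $1/n$. The noise is independent of $(\bU,\bS,\bG)$, so Lemma~\ref{lem:clt} applies conditionally, with $\delta=O(\log n)$. The total failure probability is therefore at most
\begin{equation}\label{eq:ach}
\E\,\Phi\Big(\frac{\log L-n\Ca-\Omega+O(\log n)}{\sqrt{nV_1}}\Big)+O(n^{-1/2}).
\end{equation}
Replace $\bX$ by $\mathbf 0$ whenever $\|\bX\|^2>nP$. This affects only outcomes already counted as failures. Then fix a realization of the Poisson process that meets the bound \eqref{eq:ach}. With \eqref{eq:BE}, this proves the lower bound in part (b).

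For part (a), \eqref{eq:ach} tends to zero when $0\le R<\Ca$. Let each terminal replace its reconstruction by $\mathbf 0$ if its squared norm exceeds $9nQ$. This changes nothing when the code succeeds and $\|\bS\|^2\le4nQ$. It also makes $\|\bS-\Sd\|^2/n$ uniformly integrable, so the mean distortion is at most $D+o(1)$. The boundary points follow by closure, using concavity and $\Ca(P,Q)>0$.

\section{Converse proof of Theorem~\ref{thm:a}}\label{sec:conv}
We use a change of measure in the manner of~\cite{ppv}, with the constraints entering through multipliers as in~\cite{kv}. The difficulty is that the encoder controls $\sum_ik_i^2$, and hence the variance of the noise term in \eqref{eq:key}. We tilt the reference law so that changing this variance costs at least as much as it gains.

Under $\varphi_v(y)\varphi_w(e)$, the variable $K$ is $\mathcal N(0,\alpha)$. So, for $|\eta|\le1/2$,
\[
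q_\eta(y,e)=\varphi_v(y)\varphi_w(e)\sqrt{1-\eta\alpha}\,\exp(\eta K^2/2)
\]
is a probability density. Define $\jmath_\eta=\log[\varphi_Q(s)\varphi_1(z)/q_\eta(y,e)]$. Since $-\log(1-a)\le a+a^2$ for $|a|\le1/2$,
\begin{equation}\label{eq:tilt}
\jmath_\eta\le\jmath-\frac\eta2\big[(k^2-\alpha\beta)+2\alpha kz+\alpha^2(z^2-1)\big]+\eta^2 .
\end{equation}

Take any code, and evaluate these functions at $(X_i,\hat S_{{\rm enc},i},S_i,Z_i)$. Then $k_i$ and $\Delta$ depend only on $(M,\bS,\bG)$.

Fix $\bG$, and let $q(\mathbf y,\mathbf s)=\prod_iq_{\eta,i}(y_i,e_i)$, where $e_i$ is now computed from the \emph{decoder's} reconstruction. For each $\mathbf y$ the map $\mathbf s\mapsto\mathbf e$ is then a translation, so $q$ is a probability density. On $\mathcal A$ the two reconstructions coincide. Hence, on
\[
\mathcal A\cap\Big\{\sum_i\jmath_{\eta,i}\le\log(L/n)\Big\},
\]
the joint density $L^{-1}\prod_i\varphi_Q(s_i)\varphi_1(z_i)$ of $(M,\bY,\bS)$ is at most $q(\mathbf y,\mathbf s)/n$. Each $\mathbf y$ is decoded to only one message, so this event has probability at most $1/n$. No bound on the number of possible reconstructions is needed.

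Apply this to both $\eta=\eta_n$ and $\eta=-\eta_n$, and then select the sign for which $\eta\Delta\ge0$. Put $\widetilde N=N_\eta-\frac12\eta_n|\Delta|$. By \eqref{eq:key} and \eqref{eq:tilt}, on $\mathcal A$ and outside an event of probability at most $2/n$,
\begin{equation}\label{eq:conv}
\log L\le n\E\psi(G)+\frac\lambda2\|\bX\|^2+\frac\mu2\|\bS-\Sd\|^2+\Omega+\widetilde N+O(\log n).
\end{equation}
The selected sign does not depend on the noise. For regular $\bG$, Lemma~\ref{lem:clt} therefore gives
\begin{equation}\label{eq:dom}
\Pb(\widetilde N\le t\mid M,\bS,\bG)\ge\Phi\Big(\frac{t-O(\log n)}{\sqrt{nV_1}}\Big)-O(n^{-1/2}),
\end{equation}
in which $\Delta$ has cancelled.

For part (b), the first three terms on the right of \eqref{eq:conv} sum to at most $n\Ca$ whenever the code succeeds. Combining \eqref{eq:conv}, \eqref{eq:dom} and \eqref{eq:BE} gives
\[
\epsilon\ge\Phi\Big(\frac{\log L-n\Ca-O(\log n)}{\sqrt{nV}}\Big)-O(n^{-1/2}),
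\]
which is the required upper bound.

For part (a), fix $\delta>0$. By \eqref{eq:conv}, \eqref{eq:dom} and $\Omega/n\to0$, with probability tending to one,
\[
R-\E\psi(G)-\delta\le\frac{\lambda\|\bX\|^2+\mu\|\bS-\Sd\|^2}{2n}.
\]
The right side is nonnegative, with mean at most $\frac12(\lambda P+\mu D)+o(1)$. Markov's inequality gives $R\le\Ca+\delta$, and we let $\delta\to0$. \hfill$\square$

\section{Achievability proof of Theorem~\ref{thm:i}}\label{sec:ach2}
Formula \eqref{eq:Ci} makes sense for all $P,D>0$. It is bounded above, because $I(U;Y|G)\le h(Y|G)-h(Z)$ and $\log(1+g^2p)\le\log(1+g^2)+p$. Taking $U=U_0$ in \eqref{eq:test}, with $d$ fixed and $\xi$ a function of $G$, gives
\begin{equation}\label{eq:lower}
\Ci(P,D)\ge C_0(P,d),\qquad 0<d\le\min(D,Q).
\end{equation}
Including a time-sharing variable in $U$ shows that $\Ci$ is concave. It is therefore continuous on $(0,\infty)^2$, and $\Ci(P,Q)>0$. So it suffices to achieve $0\le R<I(U;Y|G)-I(U;S)$ for a law that meets both constraints strictly.

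Write $X=f(U,S,G,\Xi)$, with $\Xi$ independent of the other variables. Apply Lemma~\ref{lem:pml} to the product law, with $\mathsf A=(M,\bS)$, $\mathsf U=(M,\bU)$, $\mathsf B=(\bY,\bG)$ and the true conditional law as decoding kernel. The choice of $\bU$ does not use the fading. Hence $X_i=f(U_i,S_i,G_i,\Xi_i)$ and $\hat S_{{\rm enc},i}=\E[S|U=U_i]$ define an instantaneous encoder.

Since $I(U;Y,G)=I(U;Y|G)$, the law of large numbers for the information densities shows that $(M,\bU)$ is recovered with probability tending to one. The encoder stays silent if $\sum_i\E_G f(U_i,S_i,G,\Xi_i)^2>nP$, which it can check before transmitting. This event and the event of distortion above $nD$ both have vanishing probability. Finally, fix good realizations of the Poisson process and of $\Xi_1,\dots,\Xi_n$, and truncate the decoder's reconstruction as in Section~\ref{sec:ach}.

\section{Converse proof of Theorem~\ref{thm:i}}\label{sec:conv2}
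The encoder's $i$th reconstruction may depend on $G_i$, whereas \eqref{eq:Ci} needs an auxiliary variable independent of the gain. We show that the receiver can also recover what the encoder would have reconstructed under an independent fading sequence.

Take codes achieving $(R,D)$. Put $\omega=(M,\bS)$ and $\epsilon_n=1-\Pb(\mathcal A)$.

\emph{Step 1: Quantization.} Fix $\delta>0$. Clipping and rounding give a finite-valued map $a\mapsto[a]$ such that $|s-[a]|\le|s-a|+b(s)$, where $\E b(S)^2\le\delta^2$. Apply it to both reconstructions. The decoder's mean distortion is then at most $D_\delta+o(1)$, where $D_\delta=(\sqrt D+\delta)^2$. The same holds at the encoder, since the two reconstructions are bounded and agree with probability tending to one. Denote the encoder's quantized letters by $\phi_i(\omega,G_i)$.

\emph{Step 2: Resampling.} Let $(\bG',\mathbf Z')$ be a copy of $(\bG,\mathbf Z)$ independent of everything else. Put
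\[
\widetilde S_i=\phi_i(\omega,G_i'),\qquad m_i=G_i'X_i(\omega,G_i')+S_i .
\]
The sequence $\St$ also has mean distortion at most $D_\delta+o(1)$.

Suppose that the single pair $(Y_i,G_i)$ is replaced by $(m_i+Z_i',G_i')$. No other input depends on $G_i$, so the result is distributed as a true run of the code. The decoder's $i$th quantized output then equals $\widetilde S_i$ except with probability at most $\epsilon_n$.

The receiver does not know $m_i$, so let it use the pair $(Z_i',G_i')$ instead. For any Borel set $\mathcal B$ and real $m$, the Cauchy--Schwarz inequality gives
\[
\Pb(Z\in\mathcal B)\le\exp(m^2/2)\,\Pb(m+Z\in\mathcal B)^{1/2}.
\]
Apply this conditionally on everything except $Z_i'$. For every $a>0$, the resulting guess of $\widetilde S_i$ is wrong with probability at most
\[
\Pb(|m_i|>a)+\exp(a^2/2)\sqrt{\epsilon_n}.
\]
By the power constraint, $\frac1n\sum_i\Pb(|m_i|>a)\to0$ as $a\to\infty$, uniformly in $n$. The average error probability of the guesses thus tends to zero. Since $\mathbf Z'$ is independent of $(\St,\bY,\bG,\bG')$, Fano's inequality applied letter by letter gives
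\begin{equation}\label{eq:fano}
H(\St\mid\bY,\bG,\bG')=o(n).
\end{equation}

\emph{Step 3: Single-letterization.} Let $\Theta=(M,\St,\bG')$. Then $(\Theta,\bS)$ is independent of $\bG$, and $I(\Theta;\bS)=H(\St|M,\bG')$. By \eqref{eq:fano} and Fano's inequality for $M$,
\[
I(\Theta;\bY,\bG)\ge I(M,\St;\bY,\bG\mid\bG')\ge(1-\epsilon_n)\log L+I(\Theta;\bS)-o(n).
\]
Put $U_i=(\Theta,Y^{i-1},G^{i-1},S_{i+1}^n)$. The usual Gel'fand--Pinsker argument, by the chain rule and the Csisz\'ar sum identity, gives
\[
I(\Theta;\bY,\bG)-I(\Theta;\bS)\le\sum_i\big[I(U_i;Y_i,G_i)-I(U_i;S_i)\big].
\]
All terms are finite, because $\St$ is finite-valued and $h(\bY|\bG)<\infty$. Since the encoder is instantaneous, $(U_i,S_i)$ is independent of $G_i$. Also, $Z_i$ is independent of $(U_i,S_i,G_i,X_i)$, and $\widetilde S_i$ is a function of $U_i$. With $\iota$ an independent uniform time index, the choice $U=(\iota,U_\iota)$ gives
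\[
(1-\epsilon_n)R\le\Ci(P,D_\delta+o(1))+o(1).
\]
Letting $n\to\infty$ and then $\delta\to0$ proves $R\le\Ci(P,D)$.

\emph{Step 4: Evaluation for $D\le D_0$.} First consider the channel with constant gain $1$, power $\gamma>0$ and distortion $D$, together with its optimal multipliers. Its test law falls under Case 1. We claim that it has $d=D$.

If $\mu>0$, this follows from \eqref{eq:kkt}. If $\mu=0$, then \eqref{eq:slack} gives $B=\nu$ and $\beta=1-\nu$. Next, \eqref{eq:power} gives $\lambda p=\beta$, so $\kappa=0$, and \eqref{eq:kappa} gives $\theta=1/Q$. By \eqref{eq:stat},
\[
\frac1d=\frac1Q+\nu(1-\nu)\le\frac1Q+\frac14=\frac1{D_0}.
\]
Thus $D_0\le d\le D\le D_0$, which proves the claim. Consequently $\psi(1)+\frac12(\lambda\gamma+\mu D)=r_1(\gamma,D)$.

Now take any law allowed in \eqref{eq:Ci}, and put $p(g)=\E[X^2|G=g]$. Condition on $G=g$, which leaves the law of $(U,S)$ unchanged. Choose $\gamma>g^2p(g)$, and evaluate the function $\jmath$ of the constant-gain channel at $(gX,\E[S|U],S,Z)$. Under the conditional law,
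\begin{align*}
I(U;Y)-I(U;S)&=I(U,S;Y)-I(S;U,Y)\\
&\le h(Y)-h(Z)-h(S)+h(S|U,Y)\\
&\le\E\jmath\ \le\ r_1(\gamma,D).
\end{align*}
The last line uses the nonnegativity of relative entropy and then \eqref{eq:key}. As $\gamma\downarrow g^2p(g)$, the bound tends to $r_g(p(g),D)$. Averaging over $G$ gives $\Ci(P,D)\le C_0(P,D)$, and \eqref{eq:lower} gives equality. \hfill$\square$

\begin{proof}[Proof of Proposition~\ref{prop}]
The inclusions follow from \eqref{eq:lower}, the concavity and continuity of $\Ci$, and the fact that an instantaneous encoder is also an advance encoder.

(a) Fix optimal multipliers for $(P,D)$. We first show that $d(G)$ is not almost surely constant. If it were, continuity would make $d(g)$ constant on $[0,\infty)$. The constant would be less than $Q$, because Case 1 occurs. Then $\theta+\beta B=1/d-\mu$ would be constant too, equal to its value $1/(1+d)$ at $g=0$. But \eqref{eq:power} gives
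\[
\theta^2(Q-d)+(\beta B)^2d=\E k^2\le\lambda/g^2\to0\qquad(g\to\infty),
\]
a contradiction.

Let $\psi_t(g)$ be the maximum in \eqref{eq:psi} with $d$ fixed at $t$. By uniqueness of the maximizer, $\E[\psi(G)-\psi_t(G)]>0$ for every $t\in(0,Q]$. By Fatou's lemma, this function of $t$ is lower semicontinuous and tends to infinity as $t\to0$. It therefore has a positive lower bound $\delta_0$. Every $(R,\widetilde D)\in\mathcal R_0$ thus satisfies
\[
R\le\E\psi(G)-\delta_0+\tfrac12(\lambda P+\mu\widetilde D).
\]
At $\widetilde D=D$ the right side is $\Ca(P,D)-\delta_0$.

(b) We use modulo precoding, as in~\cite{esz}. Let $U$ be uniform on $[-3,3)$ and independent of $(S,G)$. Let $X=G\cdot((U-S)\bmod6)$, with residues in $[-3,3)$. Then $\E X^2=3q$, and $Y\equiv U+Z\pmod 6$ when $G=1$. Hence
\[
\Ci(P,Q)\ge q\big(\log6-h(Z)\big)=\frac q2\log\frac{18}{\pi\mathrm e}>\frac q2\log2 .
\]
On the other hand,
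\[
C_0(P,d)=\frac{1-q}2\log\frac{d(1+Q)}{Q(1+d)}+q\,r_1(3,d).
\]
The first term is strictly increasing in $d$ and vanishes at $d=Q$. The function $r_1(3,\cdot)$ is continuous and bounded above. At $d=12$ we have $h_1^2\le3\le h_2^2$, so $r_1(3,12)\le\frac12\log\frac74$. Choose $d_1<Q$ such that $r_1(3,d)\le\frac12\log2$ on $[d_1,Q]$. For small $q$, $C_0(P,d)<0$ on $(0,d_1]$. All rates in $\mathcal R_0$ are then at most $\frac q2\log2$.
\end{proof}

\noindent\textbf{Numerical Example:} Let $G\equiv1$, so that the two kinds of encoder coincide, and take $Q=1$, $P=2/3$ and $D=4/9$. The values
\[
A=2,\qquad B=\tfrac12,\qquad d=\tfrac49,\qquad \lambda=\tfrac35,\qquad \mu=\tfrac{27}{20}
\]
solve \eqref{eq:stat} and \eqref{eq:kkt}. The proof of Lemma~\ref{lem:key} shows that such a solution is the global maximizer. Here $v=10/3$, $v_0=10/9$, $\beta=3/5$ and $\kappa=2/5$, so
\[
\log L^*(n,\epsilon)=\frac n2\log\frac43+\sqrt{\frac n2}\,\Phi^{-1}(\epsilon)+O(\log n).
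\]
At $D=Q$ we instead have $\mu=\kappa=0$ and $\beta=P/(1+P)$. Theorem~\ref{thm:a} then returns Costa's capacity $\frac12\log\frac53$ and Scarlett's dispersion $8/25$. In this example, tightening the distortion constraint lowers the capacity and also raises the dispersion, from $8/25$ to $1/2$.

\section{Conclusion}
We found the CR capacity region of the fading Gaussian channel for advance and for instantaneous knowledge of the fading, together with the exact dispersion in the first case. For instantaneous encoders over a non-constant fading law, we have not determined the dispersion or an explicit optimizer of \eqref{eq:Ci} for $D>D_0$. Proposition~\ref{prop}(b) shows that the Gaussian formula can fail in that range.

\end{document}
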